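# THE WORST CASE OF SMOOTHING FOR $l_2$-$l_p$ MATRIX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the global minimizers of the $l_2$-$l_p$ matrix problem, $0<p<1$, are approximated by those of the model in which each $\sigma_i^p$ is replaced by $(\sigma_i^2+\epsilon^2)^{p/2}$. For vectors the error is $O(\epsilon^{2-p})$. For $n\times n$ matrices and every fixed $p$, we prove that the worst-case exponent of $\epsilon$ is $2^{-\Theta(n^2)}$. In our examples the relative error stays above an absolute constant while $\epsilon$ falls from a value independent of $n$ to $2^{-2^{cn^2}}$. We also prove that, as $\epsilon$ decreases, the minimizers can alternate between the two sides of a hyperplane $2^{cn^2}$ times on an open set of data, and never more than $2^{Cn^2}$ times. Both examples extend to matrix completion, with $n^2/\log^2 n$ in place of $n^2$ and logarithmic losses in the constants.

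**Key Words.** Low rank problem, $l_2$-$l_p$ minimization, smoothing path, convergence rate, matrix completion, fewnomials.

## 1. Introduction

A standard model for recovering a low rank matrix from linear measurements is

$$(\mathbf P)\qquad \min_{X\in\mathcal M_{m\times n}}\ F(X):=\frac12\|\mathcal A(X)-b\|_2^2+\frac{\tau}{p}\sum_{i=1}^m\sigma_i^p(X),$$

where $m\le n$, $\tau>0$ and $0<p<1$. When $\mathcal A$ samples entries of $X$, this is the *matrix completion problem* (**MC**). Since $F$ is not Lipschitz, many algorithms [1, 2, 3] work with the smoothing model

$$(\mathbf P_\epsilon)\qquad \min_X\ F(\epsilon,X):=\frac12\|\mathcal A(X)-b\|_2^2+\tau\sum_{i=1}^m f_\epsilon(\sigma_i(X)),\qquad f_\epsilon(t):=\frac{(t^2+\epsilon^2)^{p/2}}p,$$

or a constrained version of it, and drive $\epsilon$ to zero. Let $S_\epsilon$ be the set of global minimizers of $(\mathbf P_\epsilon)$, so that $S_0$ is the solution set of $(\mathbf P)$.

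Lu, Zhang and Wu [1] bounded the nonzero singular values of solutions of $(\mathbf P)$ from below. From the estimate

$$0\le F(\epsilon,X)-F(X)\le \tau m\epsilon^p/p \tag{1.1}$$

they also deduced that $S_\epsilon$ accumulates only on $S_0$ [1, Theorem 3.2]. We ask how far this approximation theorem can be made quantitative. Two numbers describe an instance.

- Its *rate exponent* is the supremum of all $\alpha$ with $\max_{X\in S_\epsilon}\operatorname{dist}(X,S_0)=O(\epsilon^\alpha)$ as $\epsilon\downarrow0$.
- Its *alternation number* is the supremum of all $K$ for which there are $0<\epsilon_1<\dots<\epsilon_K$ and an affine function $\ell$ with $(-1)^j\ell>0$ on $S_{\epsilon_j}$ for every $j$.

The first says how small $\epsilon$ must be. The second says how often a method that follows the minimizers has to turn back. We prove that, for large $n$, the worst values over $n\times n$ instances satisfy

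$$p\,2^{-Cn^2}\le\inf(\text{rate exponent})\le2^{-cn^2},\qquad 2^{cn^2}\le\sup(\text{alternation number})\le2^{Cn^2}. \tag{1.2}$$

Here $c$ and $C$ are absolute constants, and $p$ may be irrational.

The neighbouring problems behave much better. For vectors, the lower bound theory is due to Chen, Xu and Ye [4], and Hu et al. [5] showed that all local minimizers are nondegenerate. This gives the exponent $2-p$. For the nuclear norm, Sturm's error bound [6] gives an exponent of at least $2^{-2n}$. Proposition 2.5 records both facts. Thus (1.2) needs both the matrix structure and $p<1$.

Wang, Zhang and Xu [7] recently studied the smoothing bias of the nuclear norm along lines of matrices. Chen, Sun and Zhang [8] proved an error bound with exponent $2^{-O(n^2)}$ for rank-constrained affine sets. Their argument is semialgebraic, and does not treat the $l_p$ term or its smoothing. Exponentially complex paths in the regularization parameter are known for the Lasso [9].

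Our examples rest on a family of instances whose smoothing models can be solved exactly. Their minimizers correspond to scaled orthogonal matrices in a given affine space, and $\epsilon$ controls the scale. The other ingredients have precedents. Repeated squaring is the classical source of small Hölder exponents [6, 10]. The weights in Section 4.1 come from Strassen's degeneration of matrix multiplication to a diagonal tensor [11]. Lemma 2.2 combines the talweg method of D'Acunto and Kurdyka [12] with Khovanskii's theorem [13], and estimates of this kind for Pfaffian functions go back to Gabrielov [14].

Section 2 proves the bounds that hold for all instances. Section 3 constructs the solvable family, and Section 4 uses it to complete the proof of (1.2). Matrix completion is treated in Section 5, and Section 6 contains some remarks.

## 2. Upper Bound Analysis

We write $\|\cdot\|$ for the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p^p=\sum_i\sigma_i^p(X)$. Distances are Euclidean. The letters $c,C$ denote positive absolute constants. A solution of a square system is *nondegenerate* if the Jacobian is invertible there.

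**Lemma 2.1** (Khovanskii [13, §1.4]). *Consider $\nu$ equations in $x\in\mathbb R^\nu$. Let each be a polynomial of degree at most $\delta$ in $x$, in $k$ functions $e^{\langle a_j,x\rangle}$, and in $\rho$ pairs $\sin\langle b_j,x\rangle$, $\cos\langle b_j,x\rangle$. The number of nondegenerate solutions with all $|\langle b_j,x\rangle|<\pi/2$ is at most*
$$\delta^\nu(\nu\delta+\rho+1)^{\rho+k}\,2^{\rho+(\rho+k)(\rho+k-1)/2}.$$

For bounded $\delta$ and $\rho\le k$, this number is $2^{O(\nu+k^2)}$.

**Lemma 2.2** *Let $g\ge0$ on $\mathbb R^\nu$ be a polynomial of degree at most $12$ in $x$ and $k$ functions $e^{\langle a_j,x\rangle}$. Suppose its zero set $\mathcal Z$ is nonempty and compact. Then $\operatorname{dist}(x,\mathcal Z)=O(g(x)^{1/D})$ on bounded sets, where $D=2^{C(\nu+k^2)}$.*

**Proof.** Take an open ball $\mathcal U\supset\mathcal Z$ and put $\psi=\sum_i(\partial_ig)^2$. An analytic function has finitely many critical values on a compact set. Hence there is a positive $\delta_0<\min_{\partial\mathcal U}g$ such that $\psi>0$ on $\mathcal U_0:=\{x\in\mathcal U:0<g(x)<\delta_0\}$. On $\mathcal U_0\times\mathbb R$ define
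$$\Psi(x,\lambda)=(\nabla\psi/\psi-\lambda\nabla g,\ g).$$
By the theorems of Sard and Fubini, we can fix $a\in\mathbb R^\nu$ so that $(a,\delta)$ is a regular value of $\Psi$ for almost every $\delta$.

Let $\Gamma$ consist of the points of $\mathcal U_0$ that minimize $\log\psi-\langle a,\cdot\rangle$ on their own level set of $g$ in $\mathcal U$. These level sets are compact. So $\Gamma$ is a subanalytic set whose closure meets $\mathcal Z$. The curve selection lemma [15] gives a curve $\gamma$, analytic at $0$, with $\gamma(0)\in\mathcal Z$ and $\gamma(t)\in\Gamma$ for small $t>0$.

Let $e_1$ and $e_2$ be the orders of vanishing at $0$ of $\gamma-\gamma(0)$ and of $g\circ\gamma$. By the chain rule, $\|\nabla g(\gamma(t))\|_2\ge \mathrm{const}\cdot t^{e_2-e_1}$. Since $\langle a,\cdot\rangle$ is bounded on $\mathcal U$, the definition of $\Gamma$ gives

$$\|\nabla g(x)\|_2\ge\mathrm{const}\cdot g(x)^{1-e_1/e_2}\quad\text{for } x\in\mathcal U_0\text{ with } g(x)\text{ small}. \tag{2.1}$$

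We now bound $e_2/e_1$. The Lagrange condition reads $\Psi(\gamma(t),\lambda(t))=(a,g(\gamma(t)))$, where $\lambda=\langle\nabla\psi/\psi-a,\nabla g\rangle/\psi$ is meromorphic in $t$. This identity extends to small complex $t\neq0$. The Jacobian determinant of $\Psi$ along the curve is meromorphic, and by the choice of $a$ it is not identically zero. Hence neither it nor $\psi\circ\gamma$ vanishes on a small punctured disc.

For small $\delta>0$, the equation $g(\gamma(t))=\delta$ has $e_2$ distinct roots in this disc, and $\gamma$ is at most $e_1$-to-one there. So the system
$$\nabla\psi-\psi\,(a+\lambda\nabla g)=0,\qquad g=\delta$$
has at least $e_2/e_1$ nondegenerate complex solutions with $\operatorname{Im}x$ arbitrarily small. Its real and imaginary parts form a system as in Lemma 2.1, with $2\nu+2$ unknowns, $\rho=k$ and degree at most $74$. Therefore $e_2/e_1\le D$.

By (2.1), the gradient of $g^{1/D}$ is bounded away from zero at the points of $\mathcal U_0$ where $g$ is small. The steepest descent curve from such a point $x$ stays in $\mathcal U$ and reaches $\mathcal Z$ within length $O(g(x)^{1/D})$. Where $g$ is bounded away from zero, the estimate is trivial. □

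**Theorem 2.3** *Every $m\times n$ instance has rate exponent at least $p\,2^{-Cmn}$.*

**Proof.** Put $F^*=\min F$, and fix $X^*\in S_0$ of rank $r$. For $X$ near $X^*$, let $X_r$ be its singular value decomposition truncated to rank $r$, and let $t=\|X-X_r\|_F$. The quadratic term is locally Lipschitz, and $\sum_{i>r}\sigma_i^p(X)\ge t^p$. Hence $F(X)\ge F(X_r)+t$ near $X^*$. So both $t$ and $F(X_r)-F^*$ are at most $F(X)-F^*$.

If $r\ge1$, consider $x=(U,V,s)\in\mathcal M_{m\times r}\times\mathcal M_{n\times r}\times\mathbb R^r$. Put $X(x)=U\,\mathbf{Diag}(e^{s_i})V^T$ and
$$g(x)=\|U^TU-I\|_F^2+\|V^TV-I\|_F^2+\Big(\frac12\|\mathcal A(X(x))-b\|_2^2+\frac\tau p\sum_ie^{ps_i}-F^*\Big)^2 .$$
The zeros of $g$ are the singular value decompositions of the rank $r$ members of $S_0$. They form a compact set, because $S_0$ is bounded and its nonzero singular values have a uniform positive lower bound. For the latter, use [1, Theorem 2.1] and note that the matrix $\tilde A$ there satisfies $\|\tilde A\|\le\|\mathcal A\|$.

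Apply Lemma 2.2 with $\nu\le3mn$ and $k=2r$ at a point representing $X_r$. Since $X(\cdot)$ is Lipschitz on bounded sets, we obtain
$$\operatorname{dist}(X,S_0)=O\big((F(X)-F^*)^{2^{-Cmn}}\big)\quad\text{near }X^*.$$
This also holds for $r=0$, where $X_r=X^*$. By compactness it holds near all of $S_0$. Finally, (1.1) gives $F(X)-F^*\le\tau m\epsilon^p/p$ on $S_\epsilon$. □

**Theorem 2.4** *Every $m\times n$ instance has alternation number at most $2^{Cmn}$.*

**Proof.** Let $\ell$ and $\epsilon_1<\dots<\epsilon_K$ be as in the definition, with $K\ge2$. Put $v_\pm(\epsilon)=\min\{F(\epsilon,X):\pm\ell(X)\ge0\}$. Then $v_+-v_-$ has strictly alternating signs at the $\epsilon_j$.

For $x=(U,V,\sigma,s,w)\in\mathcal M_{m\times m}\times\mathcal M_{n\times m}\times\mathbb R^m\times\mathbb R^m\times\mathbb R$ and $X=U\,\mathbf{Diag}(\sigma)V^T$, set
$$\begin{aligned}h_\pm(x,\epsilon)={}&\frac12\|\mathcal A(X)-b\|_2^2+\frac\tau p\sum_ie^{ps_i/2}+\Lambda^{-1}\|x\|_2^2\\&+\Lambda\Big[\|U^TU-I\|_F^2+\|V^TV-I\|_F^2+\sum_i(\sigma_i^2+\epsilon^2-e^{s_i})^2+(\ell(X)\mp w^2)^2\Big].\end{aligned}$$
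For fixed $\epsilon>0$ we have $\min_xh_\pm\to v_\pm(\epsilon)$ as $\Lambda\to\infty$. Indeed, testing with zeros of the bracket gives the upper estimate. At minimizers the bracket then tends to zero, and each $e^{s_i}$ is bounded above and is eventually at least $\epsilon^2/2$. So the minimizers stay bounded, and their cluster points give the lower estimate. Fix $\Lambda$ so large that $\min h_+-\min h_-$ alternates at the $\epsilon_j$.

Evaluate $h_+$ at $(x,\epsilon)$ and $h_-$ at $(x',\epsilon)$, and consider the map
$$(x,x',\epsilon)\mapsto\big(\nabla_xh_+,\ \nabla_{x'}h_-,\ h_+-\langle\nabla_xh_+,x\rangle-h_-+\langle\nabla_{x'}h_-,x'\rangle\big).$$
By Sard's theorem it has regular values $(a,a',a'')$ arbitrarily close to $0$. Since $h_\pm\ge\Lambda^{-1}\|x\|_2^2$, the function
$$\min_x\big(h_+-\langle a,x\rangle\big)-\min_{x'}\big(h_--\langle a',x'\rangle\big)-a''$$
is continuous in $(\epsilon,a,a',a'')$. For a small regular value it still alternates, so it vanishes at $K-1$ or more values of $\epsilon$. Each of them gives a nondegenerate preimage of $(a,a',a'')$. This system has $O(mn)$ unknowns, bounded degree and $4m$ exponentials, so Lemma 2.1 applies. □

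The following comparison is proved in Appendix A.

**Proposition 2.5** *The rate exponent is at least $2-p$ for the vector $l_2$-$l_p$ problem. It is at least $2^{-(m+n)}$ for the matrix problem with $p=1$.*

## 3. A Solvable Smoothing Model

In Sections 3–5 we assume $0<\tau\le p/2$. This is only a normalization. Replacing $(X,b,\epsilon,\tau)$ by $(sX,sb,s\epsilon,s^{2-p}\tau)$ multiplies the objective by $s^2$, and changes neither the rate exponent nor the alternation number.

### 3.1 Observing two diagonal blocks

Divide $X\in\mathcal M_{2d\times2d}$ into four $d\times d$ blocks $X_{ij}$, and let $\Pi(X)$ be its block diagonal part. Put $\lambda=2^{p-1}\tau$, $\beta=1+\lambda$ and
$$\Phi_\epsilon(X)=\frac12\|\Pi(X)-\beta I\|_F^2+\tau\sum_if_\epsilon(\sigma_i(X)).$$
Direct differentiation gives, for $\epsilon>0$,

$$\tfrac12\,t\max(t,\epsilon)^{p-2}\le f_\epsilon'(t)\le t\max(t,\epsilon)^{p-2}\ \ (t\ge0),\qquad f_\epsilon''(t)\ge\tfrac14\epsilon^{p-2}\ \ (0\le t\le\epsilon/2). \tag{3.1}$$

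Also, the first two derivatives of $f_\epsilon-f_0$ are $O(\epsilon^2)$ near $t=2$.

**Lemma 3.1** *There are $\epsilon_0\in(0,1)$ and continuous positive functions $u_\epsilon\le3/2$ and $\omega_\epsilon$ on $[0,\epsilon_0]$, depending only on $p$ and $\tau$, such that for every $d$ the global minimizers of $\Phi_\epsilon$ are exactly the matrices*
$$X_\epsilon(Q)=\begin{pmatrix}u_\epsilon I&Q\\Q^T&u_\epsilon I\end{pmatrix},\qquad QQ^T=\omega_\epsilon^2I .$$
*Moreover, $\mu_\epsilon:=1-\omega_\epsilon^2$ satisfies $\epsilon^2\le\mu_\epsilon\le\epsilon$.*

**Proof.** Let $J=\mathbf{Diag}(I,-I)$, so that $X+JXJ=2\Pi(X)$.

*Step 1: the case $\epsilon=0$.* The function $\|\cdot\|_p^p$ is subadditive [16], so $\|X\|_p^p\ge2^{p-1}\|\Pi(X)\|_p^p$. Let $s_i$ be the singular values of $\Pi(X)$. Since $\operatorname{trace}\Pi(X)\le\sum_i s_i$,
$$\Phi_0(X)\ge\sum_{i=1}^{2d}\varphi(s_i),\qquad\varphi(t):=\tfrac12(t-\beta)^2+\lambda t^p/p .$$
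Multiplying the tangent inequality for the convex function $t^{p-1}$ at $1$ by $t$ gives $t^p\ge1+p(t-1)-(1-p)(t-1)^2$. Hence
$$\varphi(t)-\varphi(1)\ge\Big(\frac12-\frac{\lambda(1-p)}p\Big)(t-1)^2,$$
and the coefficient is positive. Thus $\Phi_0(X)\ge2d\varphi(1)$, with equality if and only if $\Pi(X)=I$ and $\|X\|_p^p=2^pd$.

In the equality case, Weyl's inequality applied to $X+JXJ=2I$ gives $\sigma_i(X)+\sigma_{2d+1-i}(X)\ge2$. Each such pair contributes at least $2^p$ to $\|X\|_p^p$, with equality only for the pair $(2,0)$. So the singular values are $2$ and $0$, each $d$ times. Their sum equals $\operatorname{trace}X$, so $X$ is symmetric positive semidefinite and $(X-I)^2=I$. This means $X=X_0(Q)$ with $u_0=\omega_0=1$. Conversely, these matrices attain equality.

*Step 2: reduction to $d=1$.* Let $\epsilon>0$, and let $X=U\Sigma V^T$ be a minimizer. Stationarity says
$$R:=\beta I-\Pi(X)=\tau Uf_\epsilon'(\Sigma)V^T .$$
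Since $f'_\epsilon(0)=0$ and $f_\epsilon'>0$ on $(0,\infty)$, the polar decompositions $X=O|X|$ and $R=O|R|$ have the same partial isometry $O$. It is block diagonal because $R$ is. Hence
$$\beta I=O\big(|R|+\Pi(|X|)\big).$$
So $O$ is orthogonal and $O^T$ is symmetric positive semidefinite, which forces $O=I$. Therefore $X$ is positive definite, and $R=\tau f_\epsilon'(X)$ commutes with both $X$ and $J$.

Each eigenspace of $R$ thus splits between the two halves of $\mathbb R^{2d}$. On it, $X$ is a multiple of the identity plus a symmetric block off-diagonal matrix. Take a singular value decomposition of the off-diagonal block in each eigenspace. The basis vectors left unpaired are equally numerous in the two halves, and we pair them arbitrarily.

After a block diagonal orthogonal conjugation, $X$ is now a direct sum of $d$ matrices of order $2$. Each uses one coordinate from each half, and each is diagonal or has equal diagonal entries. The function $\Phi_\epsilon$ is invariant under these conjugations and additive over these direct sums. Its minimizers are therefore exactly the conjugates of direct sums of minimizers for $d=1$.

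*Step 3: the case $d=1$.* By (1.1) and Step 1, the minimizers approach the two matrices $X_0(\pm1)$ as $\epsilon\downarrow0$. For small $\epsilon$ they are not diagonal. By Step 2 they have diagonal entries $u$ and off-diagonal entries $\pm\omega$ with $\omega>0$. The eigenvalues $x=u+\omega\to2$ and $\eta=u-\omega\to0$ are positive and satisfy

$$\tau f_\epsilon'(x)=\tau f_\epsilon'(\eta)=\beta-(x+\eta)/2. \tag{3.2}$$

In particular $f'_\epsilon(\eta)\to2^{p-1}\in(\frac12,1)$. For small $\epsilon$, (3.1) excludes $\eta\ge\epsilon$ and then gives $\frac12\epsilon^{2-p}\le\eta\le2\epsilon^{2-p}$.

Equations (3.2) describe the critical points of $(\beta-\frac{x+\eta}2)^2+\tau f_\epsilon(x)+\tau f_\epsilon(\eta)$. The Hessian of this function is
$$\begin{pmatrix}\frac12+\tau f_\epsilon''(x)&\frac12\\ \frac12&\frac12+\tau f_\epsilon''(\eta)\end{pmatrix}.$$
For small $\epsilon$ the first diagonal entry lies in $[\frac14,\frac12]$ on a fixed interval around $x=2$. The second tends to infinity uniformly on $0\le\eta\le2\epsilon^{2-p}$. So the function is strictly convex on this rectangle, and $(u,\omega)=(u_\epsilon,\omega_\epsilon)$ is unique. Uniqueness and compactness give continuity in $\epsilon$. Both signs occur, by conjugation with $J$.

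Finally, $h(\xi)=\tau f_\epsilon'(\xi)+\xi/2-\beta$ satisfies $h(2)=O(\epsilon^2)$, $h(x)=-\eta/2$ and $h'\in[\frac14,\frac12]$ near $2$. Thus $0\le2-x\le3\eta$ for small $\epsilon$. So $1-\omega_\epsilon=(2-x+\eta)/2$ has exact order $\epsilon^{2-p}$, which gives the bounds on $\mu_\epsilon$ once $\epsilon_0$ is small. □

### 3.2 Realization of matrix equations

**Definition 3.2** A *matrix system of order $N$ and length $k$* has unknowns $Z_1,\dots,Z_k\in\mathcal M_{N\times N}$. It consists of at most $k$ relations of the form $Z_a+Z_b=Z_c$ or $Z_aZ_b=Z_c$, together with any number of affine equations in the entries. It is *elementary* if each affine equation prescribes a single entry. The *input* of a solution is the top left entry of $Z_1$. A solution is *small* if all $\|Z_a\|\le20$.

**Theorem 3.3** *There is an absolute constant $C_0\ge2$ with the following property. Given a matrix system of order $N$ and length $k$, put $\kappa=1/(C_0k)$. For every $n\ge2C_0kN$ there is an $n\times n$ instance with $\mathcal A\mathcal A^*=I$ such that the following holds for $0\le\epsilon\le\min(\epsilon_0,\kappa^2)$.*

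*If the system has a small solution with input $\mu_\epsilon$, then every $X\in S_\epsilon$ contains, in fixed positions, submatrices $\kappa Z_1,\dots,\kappa Z_k$ that come from a solution with input $\mu_\epsilon$. Moreover $\|Z_a\|\le1/\kappa$ and $\|X\|_F\le3\sqrt{C_0kN}$.*

*For an elementary system, the instance is a matrix completion problem.*

**Proof.** *Step 1: the input.* Add an unknown $Y$ whose entries are prescribed to be zero, except for the top left entry $y$. Four more unknowns and three relations form the matrix $Z_1+(\kappa^2I)Y^2$. Prescribe its top left entry to be $\kappa^2$. The input now equals $\kappa^2(1-y^2)$. A small solution with input in $[0,\kappa^2]$ extends to the enlarged system with all norms at most $21$.

*Step 2: a single equation $GH=0$.* The matrix $G$ has a block row $0$, a block row $\rho$ for each product relation, and a further block row $*$. Write $(A;B)_\rho$ for the block column with $A$ in row $0$, $B$ in row $\rho$ and zeros elsewhere. The block columns of $G$ are:

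- $e_a$, with $Z_a$ in row $0$ and zeros elsewhere, for each unknown (including $e_Y$ for $Y$);
- $e$, with $I$ in row $0$ and zeros elsewhere;
- $g_\rho=(I;A_\rho)_\rho$ for each product relation $\rho$;
- $g'_\rho=(0;B_\rho)_\rho$ and $g''_\rho=(I;I)_\rho$ for each product relation and for $\rho=*$.

Each block column of $H$ lists the right coefficients of one vanishing combination of these columns. For a sum relation we use $e_a+e_b-e_c=0$. For a product relation $\rho$, say $Z_aZ_b=Z_c$, we use
$$g_\rho-e+e_a+g_\rho''V_\rho=0,\qquad g_\rho'+e_c+g_\rho''V'_\rho=0,\qquad g_\rho V''_\rho-e_b-g_\rho'=0 .$$
All the blocks $A_\rho,B_\rho,V_\rho,V'_\rho,V''_\rho$ are free. The first two equations force $A_\rho=-V_\rho=Z_a$ and $B_\rho=-V_\rho'=Z_c$. The third then says $V_\rho''=Z_b$ and $Z_aZ_b=Z_c$. Lastly, we use $g_*'+e_Y+g_*''V_*=0$, which forces $B_*=-V_*=Y$.

So $GH=0$ holds exactly when all relations hold and the auxiliary blocks take these values. In that case the first row of block row $*$ has squared length $1+y^2$. We move this row to the top of $G$.

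The matrices $G$ and $H$ have $O(k)$ block rows, block columns and nonzero blocks. Choose $C_0$ so that $\|G\|,\|H\|\le C_0k/2$ for small solutions, and so that the order $d$ below is at most $C_0kN$.

*Step 3: orthogonality.* Let $\mathcal L$ be the affine space of $d\times d$ matrices
$$Q=\begin{pmatrix}\kappa G&P_1&0\\ \kappa H^T&0&P_2\\ *&*&*\end{pmatrix}.$$
Here $G$ and $H$ have the block patterns above, and the $Z_a$ satisfy the affine equations of the system. The blocks $P_1,P_2$ are square, and the first row of $P_1$ is $(\sqrt{1-2\kappa^2},0,\dots,0)$. All remaining entries are free.

Suppose $Q\in\mathcal L$ and $QQ^T=\omega_\epsilon^2I$. Then $GH=0$, and the length of the first row gives $\kappa^2(1-y^2)=\mu_\epsilon$. So $Q$ contains a solution with input $\mu_\epsilon$, and $\|\kappa Z_a\|\le\|Q\|\le1$.

Conversely, take a small solution with input $\mu_\epsilon\le\kappa^2$. Since $\omega_\epsilon^2\ge3/4$, the matrices $\omega_\epsilon^2I-\kappa^2GG^T$ and $\omega_\epsilon^2I-\kappa^2H^TH$ are positive definite. Let $P_1,P_2$ be their lower triangular Cholesky factors. The first row of $P_1$ then has the prescribed value. The rows constructed so far are orthogonal and have length $\omega_\epsilon$. Completing them gives $Q\in\mathcal L$ with $QQ^T=\omega_\epsilon^2I$.

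*Step 4: the instance.* Measure all entries of $X_{11}$ and $X_{22}$, and the coordinates of $X_{12}$ in an orthonormal basis of the normal space of $\mathcal L$. Choose $b$ so that
$$F(\epsilon,X)=\Phi_\epsilon(X)+\tfrac12\operatorname{dist}(X_{12},\mathcal L)^2 .$$
Then $\mathcal A\mathcal A^*=I$. For an elementary system, all these measurements can be taken to be entries. By Step 3 and Lemma 3.1 the two terms can be minimized simultaneously, so
$$S_\epsilon=\{X_\epsilon(Q):Q\in\mathcal L,\ QQ^T=\omega_\epsilon^2I\}.$$
These matrices have Frobenius norm at most $3\sqrt d$.

If $n>2d$, add unobserved rows and columns. They vanish at every minimizer. Indeed, setting them to zero increases no singular value, and it decreases at least one unless they were already zero. □

## 4. Lower Bound Analysis

### 4.1 Many squares from one matrix product

Let $M\ge2$, $N=2M$, $T=M^2$ and $0<\theta\le1/2$. Arrange $z\in\mathbb R^T$ in a square by writing $z_t=z_{il}$ for $t=iM+l+1$, where $0\le i,l<M$. Put $z_{il}=0$ outside this square, and define
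$$q_t(z)=\sum_{l'=0}^{M-1}\theta^{(l-l')^2}z_{i,l'}\,z_{i+l-l',\,l'}=:z_t^2+r_t(z).$$
If $l'>l$, the first factor comes after $z_t$ and the second comes before it. If $l'<l$, the reverse holds. Since $\sum_{s\ne0}\theta^{s^2}\le4\theta$,

$$|r_t(z)|\le4\theta\,\max_{s<t}|z_s|\,\max_{s>t}|z_s| , \tag{4.1}$$

where an empty maximum is zero.

One matrix product computes all the $q_t$. Index $N\times N$ matrices from $0$, and put
$$Z_{il}=z_{il}/M,\qquad Z^L_{il}=\theta^{2il}z_{il}/M,\qquad Z^R_{lj}=\theta^{(j-l)^2}z_{j-l,\,l}/M .$$
The identity $2il'+(i+l-l')^2=i^2+2il+(l-l')^2$ gives

$$(Z^LZ^R)_{i,\,i+l}=\theta^{i^2+2il}\,q_t(z)/M^2\qquad(0\le i,l<M). \tag{4.2}$$

We use two scalar systems with input $\mu$. In the second, $\mu_*\in(0,1]$ is a constant.

$$\begin{array}{llll}(\mathrm A)& z_{t+1}=q_t(z)\ \ (t<T),& z_T=\mu,&\text{output } z_1;\\[2pt] (\mathrm B)& z_{t+1}=q_t(z)-2\ \ (t<T),& z_1=2-4\mu/\mu_*,&\text{output } z_T .\end{array}$$

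A *representation* of (A) or (B) is a matrix system of order $N$ with two properties.

1. Every solution with input $\mu$ has among its unknowns $Z$ and $\Delta=(\text{output})\cdot I$, for some solution $z$ of the scalar system.
2. Every scalar solution with $\mu\in[0,1]$ and $\|z\|_\infty\le3$ extends to a small solution.

By (4.2), both systems have representations of length $6$, for all $\theta$ and $\mu_*$. The unknowns are the input matrix, whose other entries are zero, and $Z,Z^L,Z^R,Z^LZ^R,\Delta$. There is one product relation, and all other conditions are affine.

### 4.2 Slow convergence

**Theorem 4.1** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $0<p<1$ and $0<\tau\le p/2$. There is $\bar\epsilon=\bar\epsilon(p,\tau)>0$ such that, for every $n\ge n_0$, some $n\times n$ instance with $\mathcal A\mathcal A^*=I$ satisfies*
$$\operatorname{dist}(X,S_0)\ge c\,\|X\|_F\;\epsilon^{\,2^{-cn^2}}\qquad\text{for all }0<\epsilon\le\bar\epsilon\text{ and all }X\in S_\epsilon .$$
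*Its rate exponent is at most $2^{-cn^2}$.*

**Proof.** Take a representation of (A) whose length $k$ does not depend on $\theta$. Let $\kappa=1/(C_0k)$ and $\theta=\kappa/(16M)\le1/64$, and apply Theorem 3.3. Let $\epsilon\le\bar\epsilon:=\min(\epsilon_0,\kappa^2)$.

For $\mu=0$, backward induction using (4.1) shows that $z=0$ is the only solution of (A). Hence $\Delta=0$ at every point of $S_0$.

For $0<\mu\le1$, put $w_t=\mu^{2^{t-T}}$, so that $w_{t+1}=w_t^2\le w_t$. Consider the box defined by $z_T=\mu$ and $w_t/2\le z_t\le2w_t$. On it, (4.1) gives $|r_t|\le16\theta w_{t+1}\le w_{t+1}/4$. So the map that replaces each $z_t$, $t<T$, by $\sqrt{z_{t+1}-r_t(z)}$ is continuous and sends the box into itself. By Brouwer's theorem, (A) has a solution with $\|z\|_\infty\le2$.

Hence every $X\in S_\epsilon$ contains a solution $z$ with input $\mu_\epsilon$ and $\|z\|_\infty\le M/\kappa$. Put $m_t=\max_{s\ge t}|z_s|$. By (4.1),
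$$|r_t(z)|\le\tfrac14\min\Big(\max_{s<t}|z_s|,\ m_{t+1}\Big).$$
Suppose $|z_1|\le1/2$. The first bound and forward induction give $|z_t|\le|z_1|$ for all $t$, so $m_1=|z_1|$. The second bound gives $m_{t+1}\le m_t^2+m_{t+1}/4$, and so $2m_{t+1}\le(2m_t)^2$. It follows that $\mu_\epsilon\le(2|z_1|)^{2^{T-1}}$.

Since $\mu_\epsilon\ge\epsilon^2$, we obtain $|z_1|\ge\frac12\epsilon^{2^{2-T}}$. This also holds if $|z_1|>1/2$. Therefore

$$\operatorname{dist}(X,S_0)\ge\kappa\|\Delta\|_F\ge\tfrac12\kappa\sqrt N\,\epsilon^{2^{2-T}}\ge\frac{\|X\|_F}{6(C_0k)^{3/2}}\,\epsilon^{2^{2-T}}. \tag{4.3}$$

Now take $k=6$ and $M=\lfloor n/(4C_0k)\rfloor$. □

In particular, the relative error is at least $c/2$ whenever $2^{-2^{cn^2}}\le\epsilon\le\bar\epsilon$.

### 4.3 Oscillation

**Theorem 4.2** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $0<p<1$, $0<\tau\le p/2$ and $n\ge n_0$. There are an $n\times n$ instance with $\mathcal A\mathcal A^*=I$, a linear functional $\ell$ of norm one, and $0<\epsilon_1<\dots<\epsilon_K$ with $K\ge2^{cn^2}$, such that*
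$$(-1)^j\ell(X)>c\,\|X\|_F\qquad\text{for all }X\in S_{\epsilon_j},\ 1\le j\le K .$$
*These inequalities persist under all sufficiently small perturbations of $\mathcal A$ and $b$.*

**Proof.** Take a representation of (B) whose length $k$ does not depend on $\theta$ or $\mu_*$. Define $\kappa$ and $\bar\epsilon$ as before, and put $\mu_*=\mu_{\bar\epsilon}$. Choose $\theta$ with $4\theta(M/\kappa)^2\le6^{-T}$, and apply Theorem 3.3. By (4.1), $|r_t(z)|\le6^{-T}$ whenever $\|z\|_\infty\le M/\kappa$.

Let $\mu=\mu_*(1-\cos\phi)/2$ with $0\le\phi\le\pi$. Without the terms $r_t$, system (B) has the solution $w_t=2\cos(2^{t-1}\phi)$. Given $z$ with $\|z\|_\infty\le M/\kappa$, define $z'$ by
$$z_1'=w_1,\qquad z'_{t+1}=(z_t')^2-2+r_t(z).$$
As long as $|z_t'-w_t|\le1$, we have $|z'_{t+1}-w_{t+1}|\le5|z'_t-w_t|+6^{-T}$. By induction,

$$|z_t'-w_t|\le6^{t-1-T}\qquad(1\le t\le T). \tag{4.4}$$

So the continuous map $z\mapsto z'$ sends $[-3,3]^T$ into itself. A fixed point solves (B), which verifies the hypothesis of Theorem 3.3. Every solution contained in a minimizer also satisfies $z'=z$, and hence (4.4).

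For $1\le j\le K:=2^{T-1}$, let $\epsilon_j$ be the smallest $\epsilon$ with $\mu_\epsilon=\mu_*(1-\cos(j\pi/K))/2$. By continuity of $\mu_\epsilon$, these numbers exist in $(0,\bar\epsilon]$ and increase with $j$. At $\epsilon_j$ we have $w_T=2(-1)^j$, so $(-1)^jz_T>1$.

Let $\ell(X)$ be $N^{-1/2}$ times the trace of the submatrix in the position of $\kappa\Delta$. On $S_{\epsilon_j}$,

$$(-1)^j\ell(X)>\kappa\sqrt N\ge\frac{\|X\|_F}{3(C_0k)^{3/2}}. \tag{4.5}$$

Take $k=6$ and $M=\lfloor n/(4C_0k)\rfloor$.

The regularizer is coercive, so each of the finitely many compact sets $S_{\epsilon_j}$ depends upper semicontinuously on $(\mathcal A,b)$. The strict inequalities therefore persist under small perturbations. □

Theorems 2.3, 2.4, 4.1 and 4.2 together prove (1.2).

## 5. An Application to Matrix Completion Problem

The representations above use general affine equations. We now replace them by prescribed entries.

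**Lemma 5.1** *Systems (A) and (B) have elementary representations of length $O(\log M)$. The length does not depend on $\theta$ or $\mu_*$.*

**Proof.** A constant matrix is an unknown with all entries prescribed. So sums, and multiplication on either side by a constant matrix, cost $O(1)$ in length. To require that two matrices agree on a set of positions, we write one as the other plus a new unknown that is prescribed to vanish there.

Let $W$ be a constant matrix with $\|W\|\le1$. The *row power operation* multiplies row $i$ of a matrix on the right by $W^i$. It is the composition of the $O(\log M)$ maps
$$Y\mapsto P_sYW^{2^s}+(I-P_s)Y,$$
where the diagonal matrix $P_s$ selects the rows whose index has $s$th binary digit $1$. None of these maps increases the Frobenius norm. There is a corresponding operation on columns.

Prescribe $Z$ to vanish outside its leading $M\times M$ block. The row power operation with $W=\mathbf{Diag}(\theta^{2l})$ produces $Z^L$. To produce $Z^R$, multiply $Z$ on the left by $\mathbf{Diag}(\theta^{i^2})$. Then move the entries, with indices modulo $N$, by
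$$(i,l)\mapsto(i,\,i+l)\mapsto(-i,\,i+l)\mapsto(l,\,i+l).$$
The first move is a row power of the cyclic shift, the second is a fixed row permutation, and the third is a column power of the cyclic shift.

Let $a=0$ for (A) and $a=2$ for (B). We form a matrix $Z^+$ with $Z^+_{il}=(z_{t+1}+a)/M$ for $t<T$. It is the sum of a constant matrix and two terms $LZL'$ with constant contractions $L,L'$. One term shifts the columns, and the other brings the first entry of each row to the end of the preceding row of the square.

By (4.2), the recurrence says that $(Z^LZ^R)_{i,i+l}=\theta^{i^2+2il}Z^+_{il}/M$ for $t<T$. The right side is obtained from $Z^+$ by two row power operations and a diagonal multiplication. So the recurrence is an agreement of two matrices on a set of positions.

After division by $M$, the equation involving $\mu$ can be written with coefficients of modulus at most one. It relates one entry of the input matrix to one entry of $Z$, and costs $O(1)$.

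Finally, form $Z^{o}=LZL'$, whose only possibly nonzero entry is $(\text{output})/M$ in the top left corner. Let $E$ have first column $N^{-1/2}(1,\dots,1)^T$ and zeros elsewhere. Prescribe $\Delta$ to be diagonal, and require $\Delta E/M=EZ^{o}$. This says that $\Delta=(\text{output})\cdot I$.

If $\|z\|_\infty\le3$, then $\|Z\|_F\le3$, $\|Z^+\|_F\le8$ and $\|Z^LZ^R\|_F\le9$. All unknowns then have norm at most $20$. □

**Theorem 5.2** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $0<p<1$ and $0<\tau\le p/2$. There is $\hat\epsilon=\hat\epsilon(p,\tau)>0$ such that for every $n\ge n_0$:*

*(1) Some $n\times n$ matrix completion problem has rate exponent at most $\alpha:=2^{-cn^2/\log^2n}$ and satisfies*
$$\operatorname{dist}(X,S_0)\ge c(\log n)^{-3/2}\|X\|_F\,\epsilon^{\alpha}\qquad\text{for all }0<\epsilon\le\hat\epsilon/\log^2n,\ X\in S_\epsilon .$$

*(2) Some $n\times n$ sampling pattern has alternation number at least $2^{cn^2/\log^2n}$ for all $b$ in a nonempty open set.*

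**Proof.** Use the representations of Lemma 5.1 in the proofs of Theorems 4.1 and 4.2. Take $M=\lfloor c'n/\log n\rfloor$ with a small absolute constant $c'$. Then $k=O(\log n)$ and $n\ge2C_0kN$. By Theorem 3.3 the instances are matrix completion problems, and the assertions follow from (4.3) and (4.5). □

## 6. Concluding Remarks

The approximation theorem of [1] always holds with a Hölder rate, and (1.2) determines the worst exponent up to the constant in front of $n^2$.

Algorithm MAMC of [1] multiplies $\epsilon$ by a fixed factor in each step. On the instances of Theorem 4.1, any such schedule spends $2^{\Omega(n^2)}$ steps on models whose exact solutions have relative error bounded below by a constant. On the instances of Theorem 4.2, any curve that follows $S_\epsilon$ within a sufficiently small constant relative error has length $2^{\Omega(n^2)}$.

These are worst-case statements about global minimizers, and we make no claim about the rate for random data. For local minimizers even convergence to a local minimizer of $(\mathbf P)$ can fail, as Appendix B shows. We have not determined whether the factor $\log^2n$ in Theorem 5.2 is necessary.

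## Appendix A.

We prove Proposition 2.5.

*The vector problem.* The smoothed objective is $\frac12\|Ax-b\|_2^2+\tau\sum_if_\epsilon(x_i)$. By [5, Theorem 3.2 and Corollary 3.3], the unsmoothed problem has finitely many local minimizers. At each nonzero one, the Hessian restricted to the support is positive definite.

For small $\epsilon$, any $x\in S_\epsilon$ is close to some $x^*\in S_0$. Off the support of $x^*$, stationarity shows that $f_\epsilon'(x_i)$ is bounded. So (3.1) gives $x_i=O(\epsilon^{2-p})$ there. Delete these coordinates. At the resulting point, the gradient of the unsmoothed objective restricted to the support is $O(\epsilon^{2-p})+O(\epsilon^2)$. The positive definite Hessian gives $x-x^*=O(\epsilon^{2-p})$.

*The nuclear norm.* Sturm's theorem [6] concerns an affine space $\mathcal K$ that meets the positive semidefinite cone of order $\nu$. It says that, on bounded subsets of the cone, the distance to the intersection is $O(\operatorname{dist}(\cdot,\mathcal K)^{2^{1-\nu}})$.

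Fix $X^*\in S_0$. Convexity gives $F(X)-F(X^*)\ge\frac12\|\mathcal A(X-X^*)\|_2^2$. By (1.1), both $\mathcal A(X-X^*)$ and $\|X\|_*-\|X^*\|_*$ are therefore $O(\epsilon^{1/2})$ on $S_\epsilon$. For $X=U\Sigma V^T\in S_\epsilon$, the positive semidefinite matrix
$$\begin{pmatrix}U\Sigma U^T&X\\X^T&V\Sigma V^T\end{pmatrix}$$
is thus within $O(\epsilon^{1/2})$ of $\mathcal K=\{W=W^T:\mathcal A(W_{12})=\mathcal A(X^*),\ \operatorname{trace}W=2\|X^*\|_*\}$. Every positive semidefinite $W\in\mathcal K$ has $\|W_{12}\|_*\le\|X^*\|_*$, so $W_{12}\in S_0$. Sturm's theorem with $\nu=m+n$ gives the exponent $2^{-(m+n)}$. □

## Appendix B.

Take $m=n=1$, $\mathcal A(x)=x$, $\tau=1/(1-p)$ and $b=1+\tau$. On $(0,\infty)$, the derivative $F'(x)=x-b+\tau x^{p-1}$ is strictly convex and has a double zero at $1$. On $(-\infty,0)$ it is negative. So $0$ is the only local minimizer of $(\mathbf P)$.

For every $\epsilon>0$ we have $\partial_xF(\epsilon,1)<0$. For each fixed $\delta>0$ we have $\partial_xF(\epsilon,1+\delta)>0$ once $\epsilon$ is small. Hence $(\mathbf P_\epsilon)$ has local minimizers that converge to $1$, and they eventually lie in the level set $\{x: F(x)\le F(2)\}$. Their singular value exceeds $\epsilon$, whereas the only local minimizer of $(\mathbf P)$ has rank zero. Thus [1, Theorem 3.4], which is stated for local minimizers, needs an additional hypothesis. That theorem is not used in this paper.
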